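\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\tr}{t_{\rm rel}}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\medskip\noindent\textbf{Proof:}\ }
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{A Sharp Mixing Threshold for Stochastic Replicator Dynamics\\ on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We study the stochastic replicator dynamics of Avrachenkov and Borkar, a Langevin diffusion on a sphere, for the clique potential of the random graph $G(n,p)$ with fixed $p\in(0,1)$. Its mixing time is governed by $\mu=n\epsilon^2$, where $\epsilon$ is the noise level, and has a sharp transition at an explicit value $\mu_c(p)$, equal to $(1-p)/4$ when $p\le 1/2$. With high probability, the following holds for all $\mu>0$ outside any fixed neighborhood of $\mu_c(p)$. Above the threshold there is total variation cutoff at time $\mu^{-1}\log n$. Below it, the logarithm of the mixing time is of order $n\mu^2+n/(\mu\log n)$. In particular, reducing the noise can speed up mixing by a factor exponential in $n$. For the slow phase we prove an Arrhenius formula for the mixing time that holds uniformly over symmetric payoff matrices with entries in $[-1,1]$, provided $\mu\le1$.\\

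\noindent\textbf{Key words:} stochastic replicator dynamics; mixing time; cutoff; error threshold; metastability; random graphs\\

\noindent\textbf{MSC:} Primary: 91A22, 60J60. Secondary: 05C80; 60F10; 92D25

\section{Introduction}

A large system of interacting species may settle quickly into statistical equilibrium, or it may pass through a long sequence of metastable communities. Avrachenkov and Borkar \cite{AB} proposed a model in which the two behaviors can be compared. In the tradition of Foster and Young \cite{FY}, they perturb replicator dynamics by noise. Their noise is chosen so that the square roots of the population shares follow a Langevin equation on a sphere. When the payoffs come from a graph, the potential is the regularized Motzkin--Straus function \cite{MS,Bomze}, whose local maxima are the maximal cliques. They obtain exit time asymptotics on a fixed graph as the noise level $\epsilon$ vanishes. In their Section~6 they ask for the depth of the deepest well, and for the scaling of the mixing time with the number $n$ of vertices.

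We address these questions for the Erd\H{o}s--R\'enyi graph $G(n,p)$ with fixed $p$. Put $\mu=n\epsilon^2$ and $q=1-p$, and define
\begin{equation}\label{muc}
\mu_c(p):=\begin{cases} q/4, & p\le\frac12,\\[2mm]
\displaystyle\max_{\theta>0}\ \frac{pq\,\theta(\theta+\frac12)(\theta+1)}{\big(pq+(\theta+\frac12)(\theta+p)\big)^2}, & p>\frac12.\end{cases}
\end{equation}
Our main result, Theorem 4.1, states that with high probability, for all $\mu$ bounded away from $\mu_c$,
$$
\tm\sim\frac{\log n}{\mu}\quad\mbox{if }\mu>\mu_c,\qquad\qquad
\log\tm\asymp n\mu^2+\frac{n}{\mu\log n}\quad\mbox{if }\mu<\mu_c .
$$
As the noise decreases, the mixing time therefore jumps from logarithmic to exponential in $n$. It then \emph{falls}, to $\exp(\Theta(n/\log^{2/3}n))$ at $\mu\asymp\log^{-1/3}n$, before rising again.

The reason is that Brownian motion on the sphere acts on the population as mutation at total rate $\mu$. The relevant landscape is the potential plus $\mu$ times an entropy. Above $\mu_c$, no small group of species can hold a positive share against mutation. Just below $\mu_c$ such a group exists: a large clique if $p\le1/2$, and a single species supported by its neighbors if $p>1/2$. For small $\mu$ two kinds of traps compete. Entropy creates wells of depth of order $\mu^3$, one of which surrounds the uniform population. These fade faster than the temperature $\epsilon^2$ does, which causes the speed-up. Large cliques create wells of depth of order $1/\log n$, and these dominate in the end.

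In fixed dimension, the link between relaxation and the deepest well is classical \cite{FW,HKS}. The closest results on evolutionary mixing times that we know are those of Vishnoi \cite{V}, Panageas, Srivastava and Vishnoi \cite{PSV}, and Panageas and Vishnoi \cite{PV}. They relate fast and slow mixing to the stable points of the mean dynamics, and \cite{PV} exhibits a transition between the two, for a fixed number of types. Here the dimension grows and the number of wells is unbounded. Error thresholds go back to Eigen \cite{Eigen}, and Cerf \cite{Cerf} proved one for a finite population on a landscape with a single peak. The splitting of a population into a condensate and a bulk appears in Kingman's model \cite{Kingman}. Slow mixing of Metropolis dynamics on cliques is due to Jerrum \cite{Jerrum}; see \cite{CMZ,GJX} for later work on planted cliques. Cutoff for Brownian motion on the sphere is due to Saloff-Coste \cite{SC}. We are not aware of an earlier determination of the mixing threshold for replicator dynamics on a random graph.

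Our contributions are thus: (a) a formula for the exponential order of the mixing time, uniform over bounded symmetric payoffs when $\mu\le1$; (b) the exact threshold on $G(n,p)$ for every fixed $p$, with cutoff above it; (c) the order of $\log\tm$ below it; and (d) the order $1/\log n$ of the deepest well of the clique potential. We do not treat the window $\mu\to\mu_c$, and the constants in (c) and (d) are not sharp.

Section 2 sets up the model. Section 3 proves the general formula. Section 4 treats random graphs. Section 5 evaluates the threshold in examples, and Section 6 lists open questions.

\section{Replicator dynamics with many species}

Let $P^n$ be the probability simplex and $S^n$ the unit sphere in $\R^n$. Products, powers and logarithms of vectors are taken coordinatewise. We write $|v|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and
$$
\av v:=\frac1n\sum_iv_i,\qquad v(U):=\sum_{i\in U}v_i,\qquad \bar x:=\frac1n\1 .
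$$
The payoff matrix $B$ is symmetric with $|B_{ij}|\le1$. The potential is $F(x):=\frac12x^TBx$, and $\tilde F(y):=F(y^2)$ for $y\in S^n$.

\subsection{Deterministic dynamics with mutation}

Replicator dynamics with uniform mutation at rate $\mu>0$ is
\begin{equation}\label{ode}
\dot x=x\,(Bx-x^TBx\,\1)+\mu(\bar x-x).
\end{equation}
It has the well-known Liapunov function (see \cite{Akin,Hof})
\begin{equation}\label{Phi}
\Phi(x):=F(x)+\mu\av{\log nx},\qquad \frac{d}{dt}\Phi(x(t))=\sum_i\frac{\dot x_i^2}{x_i}\ge\|\dot x\|_1^2 .
\end{equation}
We set $\Phi=-\infty$ on the boundary of $P^n$. The \emph{depth} $D$ of $\Phi$ is the infimum of all $\Delta\ge0$ such that any two interior points $x,x'$ are joined by a continuous path on which $\Phi\ge\min(\Phi(x),\Phi(x'))-\Delta$. Since $F$ is quadratic and the logarithm is concave,
\begin{equation}\label{segment}
\Phi((1-t)x+tx')\ge\min(\Phi(x),\Phi(x'))-\tfrac14\|B(x-x')\|_\infty,\qquad 0\le t\le1 .
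\end{equation}
In particular $D\le1/2$.

\subsection{Stochastic dynamics}

Following \cite{AB}, let $Y$ be the diffusion on $S^n$ with generator
$$
\mathcal L=\frac14\nabla\tilde F\cdot\nabla+\frac{\epsilon^2}2\Delta_{S^n},
$$
where $\nabla$ is the spherical gradient. The population profile is $X=Y^2$. From now on $\mu:=n\epsilon^2$. By Ito's formula,
\begin{equation}\label{sde}
dX=\big[X(BX-X^TBX\,\1)+\mu(\bar x-X)\big]dt+dN,
\end{equation}
where $N$ is a continuous martingale with $d[N_i,N_j]=4\epsilon^2X_i(\delta_{ij}-X_j)dt$. Thus $X$ is a Wright--Fisher diffusion with selection and mutation. It is reversible with respect to
$$
\pi\propto\nu:=e^{F/2\epsilon^2}\kappa ,
$$
where $\kappa$ is the law of $Z^2/|Z|^2$ for a standard Gaussian vector $Z$.

\st{Remark:} The equation for $X$ in \cite{AB} lacks the mutation term, because Lemma 3.1 there takes the Stratonovich correction to be zero. The correction is $-\frac12(n-1)\epsilon^2Y\,dt$, and it is needed to keep $|Y|=1$. It does not affect small noise exponents at fixed $n$, but it is essential here. We take the generator $\mathcal L$, stated in \cite{AB}, as the definition of the model. The constant in the Gibbs exponent above is computed from it.

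\medskip
Let $P_t$ denote the semigroup, and put
$$
{\rm TV}(t):=\sup_{x\in P^n}\|\mathbb P_x(X_t\in\cdot)-\pi\|_{\rm TV},\qquad \tm(a):=\inf\{t:{\rm TV}(t)\le a\},\qquad\tm:=\tm(\tfrac14).
$$
We identify functions on $P^n$ with functions on $S^n$ that are even in each coordinate. The relaxation time of $X$ is
\begin{equation}\label{trel}
\tr=\sup_g\ \frac{\inf_c\int(g-c)^2d\nu}{\frac{\epsilon^2}{2}\int|\nabla g|^2d\nu},
\end{equation}
where $g$ ranges over nonconstant even functions, either smooth or Lipschitz.

For a unit tangent vector $v$ at $y$, with $x=y^2$,
\begin{equation}\label{hess}
{\rm Hess}\,\tilde F(v,v)=2(v^2)^TBx-2x^TBx+4(yv)^TB(yv).
\end{equation}
Hence $\|{\rm Hess}\,\tilde F\|\le8$. The sphere has Ricci curvature $n-2$. The standard gradient and Harnack inequalities under a curvature bound \cite[Chapter 2]{Wang} therefore give, with an absolute constant $C$,
\begin{align}
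|\nabla P_tg|(y)&\le\|\nabla g\|_\infty\, e^{-(n-2)\epsilon^2t/2}\ E_y\exp\Big(\frac14\int_0^t\|{\rm Hess}\,\tilde F(Y_s)\|ds\Big),\label{grad}\\
\|\nabla P_tg\|_\infty&\le C\epsilon^{-1}\min(t,1)^{-1/2}\|g\|_\infty,\label{smooth}\\
(P_1g(y))^2&\le e^{C/\epsilon^2}P_1(g^2)(y')\qquad(y,y'\in S^n).\label{harnack}
\end{align}
Integrating (\ref{harnack}) in $y'$ bounds $P_1$ from $L^2(\pi)$ to $L^\infty$. This gives the upper bound in
\begin{equation}\label{mixrel}
\tr\log2\le\tm\le1+C\epsilon^{-2}\tr\qquad(\epsilon\le1).
\end{equation}
The lower bound follows by testing against the first nonconstant even eigenfunction.

\section{The mixing time and the deepest well}

The constants in the classical formula of \cite{HKS} depend on the dimension. The following version is uniform, with $\Phi$ in place of $F$.

\st{Theorem 3.1} There is an absolute constant $C$ such that for all $n\ge C$, all symmetric $B$ with $|B_{ij}|\le1$, and all $0<\mu\le1$,
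$$
\big|\,2\epsilon^2\log(1+\tm)-D\,\big|\le Cn^{-1/10}.
$$

We cover $P^n$ by a small number of convex cells on which $F$ is nearly constant, an idea from nonlinear large deviations \cite{CD,Augeri}. In this section $\delta:=n^{-1/10}$. The symbols $\lesssim$ and $\approx$ hide factors $e^{C\delta/\epsilon^2}$. Since $\epsilon^{-2}\ge n$, they absorb $e^{Cn\delta}$ and fixed powers of $1/\epsilon$. Distances in $P^n$ refer to the seminorm $\|Bv\|_\infty$, for which $F$ is $1$-Lipschitz. Let $Q(a,\rho)\subset P^n$ be the closed ball of center $a\in P^n$ and radius $\rho$. Put $J(x):=\prod_i(nx_i)^{1/2}$, so that $e^{\Phi/2\epsilon^2}=e^{F/2\epsilon^2}J$.

\st{Lemma 3.1} Let $Q=Q(a,\rho)$ and $Q^+=Q(a,\rho+\delta^2)$, where $\rho\ge\delta$. Then $\kappa(Q)\approx\kappa(Q^+)\approx\max_QJ$.

\pf Let $x$ maximize $J$ on $Q$. By convexity of $Q$, $\sum_ix_i'/x_i\le n$ for all $x'\in Q$. Markov's inequality gives
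$$
\kappa(Q)\le E\exp\Big(\frac12\sum_iZ_i^2\Big(1-\frac1{nx_i}\Big)\Big)=\max_QJ .
$$
The same holds for $Q^+$. It remains to show $\max_{Q^+}J\lesssim\kappa(Q)$.

For any interior $x$, the substitution $Z_i=\sqrt{nx_i}\,\zeta_i$ yields
$$
\kappa(Q(x,\delta^2))=J(x)\,E\Big[\exp\Big(\frac12\sum_i(1-nx_i)\zeta_i^2\Big);\ \frac{x\zeta^2}{x^T\zeta^2}\in Q(x,\delta^2)\Big],
$$
with $\zeta$ standard Gaussian. Require $|\zeta_i^2-1|\le1/n$ for the at most $\sqrt n$ indices with $x_i>n^{-1/2}$. This has probability at least $e^{-C\sqrt n\log n}$. By Bernstein's inequality, with probability at least $1/2$, the sums over the other indices satisfy $\sum(\zeta_i^2-1)\ge-n\delta$ and $|\sum c_ix_i(\zeta_i^2-1)|\le n^{-1/4}\log n$, for $c=\1$ and for every row $c$ of $B$. On these independent events the membership condition holds and the exponent is at least $-Cn\delta$. Hence $\kappa(Q(x,\delta^2))\gtrsim J(x)$.

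Finally, for interior $x\in Q^+$ let $x'=(1-2\delta)x+2\delta a$. Then $Q(x',\delta^2)\subset Q$ and $J(x')\ge(1-2\delta)^{n/2}J(x)$. \done

The measure $\kappa$ is not log-concave, so we need an argument to exclude bottlenecks inside a cell. We use the Gaussian rotation of Maurey and Pisier \cite{Pisier}. Random signs make its image in the simplex nearly a straight line, except in the large coordinates, which we move separately.

\st{Lemma 3.2} Let $Q,Q^+$ be as above, let $g$ be smooth and even, and let $g_Q$ be its $\kappa$-average on $Q$. Then
$$\int_Q(g-g_Q)^2d\kappa\lesssim\int_{Q^+}|\nabla g|^2d\kappa .$$

\pf Write $[y]=y^2/|y|^2$, and extend $g$ to be homogeneous of degree zero. Let $Z,Z'$ be independent $N(0,I/n)$ vectors. Put $H=\{i:\max(|Z_i|,|Z_i'|)>n^{-1/4}\}$ and $v=ZZ'\1_{H^c}$. Call the pair admissible if
\begin{itemize}
\item[(i)] $[Z],[Z']\in Q$ and $|Z|^2,|Z'|^2\in[\frac12,2]$;
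\item[(ii)] $Z,Z'\ge0$ on $H$, and $\|Bv\|_\infty+|\1^Tv|\le n^{-1/4}\log n$.
\end{itemize}
Under (i), $|H|\le4\sqrt n$ and $|v|^2\le2n^{-1/2}$. Given the absolute values of all coordinates, Hoeffding's inequality then shows that (ii) has probability at least $\frac124^{-|H|}$. Since $g$ is even, and Gaussian norms are independent of directions,
\begin{equation}\label{adm}
\kappa(Q)\int_Q(g-g_Q)^2d\kappa\lesssim E[(g(Z)-g(Z'))^2;\ \mbox{admissible}].
\end{equation}

For an admissible pair, obtain $w,w'$ by rounding $Z,Z'$ down to multiples of $n^{-2}$ on $H$ and setting them to zero off $H$. There are at most $e^{C\sqrt n\log n}$ possible pairs $(w,w')$. For $0\le\theta\le\pi/2$ define $\Gamma(\theta)=(w^2\cos^2\theta+w'^2\sin^2\theta)^{1/2}$ and
\begin{align*}
y_\theta&=\Gamma(\theta)+(Z-w)\cos\theta+(Z'-w')\sin\theta,\\
\hat y_\theta&=\Gamma(\tfrac\pi2-\theta)-(Z-w)\sin\theta+(Z'-w')\cos\theta .
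\end{align*}
The path $y_\theta$ runs from $Z$ to $Z'$ with bounded speed. Up to errors of $\ell^1$ norm $O(1/n)$,
$$
y_\theta^2=Z^2\cos^2\theta+Z'^2\sin^2\theta+v\sin2\theta,\qquad
\hat y_\theta^2=Z^2\sin^2\theta+Z'^2\cos^2\theta-v\sin2\theta .
$$
By (ii) and convexity of $Q$, we get $[y_\theta],[\hat y_\theta]\in Q^+$ and $|y_\theta|\ge1/2$. Therefore
$$
(g(Z)-g(Z'))^2\le C\int_0^{\pi/2}|\nabla g|^2([y_\theta])\,\1_{Q^+}([y_\theta])\,\1_{Q^+}([\hat y_\theta])\,d\theta .
$$
For fixed $w,w',\theta$, the map $(Z,Z')\mapsto(y_\theta,\hat y_\theta)$ is an affine isometry. On the admissible pairs that round to $(w,w')$ it changes the squared norm by $O(1/n)$, so it changes the Gaussian density by a bounded factor. Summing over $(w,w')$ shows that the right side of (\ref{adm}) is $\lesssim\kappa(Q^+)\int_{Q^+}|\nabla g|^2d\kappa$. Apply Lemma 3.1. \done

\noindent\textbf{Proof of Theorem 3.1:} By (\ref{mixrel}) it suffices to estimate $\tr$. By Hoeffding's inequality, every $x\in P^n$ is within $\delta$ of the empirical distribution of some sample of size $\lceil C\delta^{-2}\log n\rceil$. Thus $P^n$ is covered by at most $e^{Cn\delta}$ cells $Q_a=Q(a,\delta)$. By Lemma 3.1, every ball of radius $\delta$ satisfies
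\begin{equation}\label{cell}
\nu(Q_a)\approx e^{\Phi_a/2\epsilon^2},\qquad\Phi_a:=\max_{Q_a}\Phi .
\end{equation}

\emph{Upper bound.} Let $\mathcal E=\int|\nabla g|^2d\nu$, and let $g_a$ be the $\kappa$-average of $g$ on $Q(a,3\delta)$. Lemma 3.2 gives $\int_{Q(a,3\delta)}(g-g_a)^2d\nu\lesssim\mathcal E$. If $Q_a$ meets $Q_b$, then $Q_a\subset Q(b,3\delta)$, and so $(g_a-g_b)^2\nu(Q_a)\lesssim\mathcal E$.

Fix a cell $Q_{a^*}$ containing a global maximizer of $\Phi$. Join the maximizer on $Q_a$ to it by a path with $\Phi\ge\Phi_a-D-\delta$. Among the cells meeting this path there is a chain of distinct, successively intersecting cells from $Q_a$ to $Q_{a^*}$. Summing along it and using (\ref{cell}) gives $(g_a-g_{a^*})^2\nu(Q_a)\lesssim e^{D/2\epsilon^2}\mathcal E$. Summing over $a$ gives $\int(g-g_{a^*})^2d\nu\lesssim e^{D/2\epsilon^2}\mathcal E$.

\emph{Lower bound.} We may assume $D>3\delta$. There are a level $\ell$ and points $x,x'$ in different components of $\{\Phi>\ell\}$ with $\Phi(x),\Phi(x')\ge\ell+D-\delta$. Let $\mathcal U$ be the part of the component of $x$ where $\Phi\ge\ell+2\delta$. By (\ref{segment}), any point with $\Phi\ge\ell+2\delta$ at distance less than $8\delta$ from $\mathcal U$ belongs to $\mathcal U$. Take
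$$g=\min\{1,({\rm dist}(\cdot,\mathcal U)/\delta-3)_+\}.$$
Then $g=0$ on $Q(x,\delta)$, $g=1$ on $Q(x',\delta)$, and $|\nabla g|\le2/\delta$. The gradient is supported where the distance lies in $[3\delta,4\delta]$. On a cell meeting this layer the distance lies in $[\delta,6\delta]$, so $\Phi<\ell+2\delta$ there. Now (\ref{trel}) and (\ref{cell}) give $\tr\gtrsim e^{D/2\epsilon^2}$. \done

\section{Mixing on large random graphs}

Let $A$ be the adjacency matrix of $G(n,p)$ and $\bar A$ that of its complement. The payoff matrix in \cite{AB} is $A+\frac12I$. Subtracting a constant from all payoffs does not change the dynamics, so we take
$$B=A+\tfrac12I-p\1\1^T=q\1\1^T-\tfrac12I-\bar A .$$
Put $L:=\log_{1/p}n$. Note from (\ref{muc}) that $0<\mu_c\le1/2$.

\st{Theorem 4.1} Fix $p\in(0,1)$ and $\delta_0>0$. With probability tending to one, the graph is such that the following statements hold uniformly in $\epsilon>0$, where $\mu=n\epsilon^2$.
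\begin{itemize}
\item[(a)] If $\mu\ge\mu_c(p)+\delta_0$, then $\tm(a)=(1+o(1))\,\mu^{-1}\log n$ for every fixed $a\in(0,1)$.
\item[(b)] If $\mu\le\mu_c(p)-\delta_0$, then, with positive constants depending only on $p$ and $\delta_0$,
$$
c\Big(n\mu^2+\frac n{\mu\log n}\Big)\le\log\tm\le C\Big(n\mu^2+\frac n{\mu\log n}\Big).
$$
\end{itemize}

By Theorem 3.1, part (b) amounts to $D\asymp\mu^3+1/L$. We prove this in Sections 4.2 and 4.3, and part (a) in Section 4.4. Throughout, $n$ is large and constants may depend on $p$ and $\delta_0$. We write $\mu_0$ for a sufficiently small positive constant depending only on $p$.

\subsection{Preliminaries}

Let $B_i$ be the $i$th column of $B$, and let $\xi_i$ be independent centered Bernoulli$(p)$ variables. Call $b\in\R^n$ \emph{diffuse} if $\|b\|_1\le1$ and $\|b\|_\infty\le n^{-1/2}$.

\st{Lemma 4.1} There is $k_0=k_0(p)$ such that the following hold with probability tending to one.
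\begin{itemize}
\item[(G1)] $|\av{B_{i_1}\cdots B_{i_j}}-E[\xi_{i_1}\cdots\xi_{i_j}]|\le n^{-1/3}$ for all $j\le4$ and all indices, repetitions allowed.
\item[(G2)] $|b^TBb'|\le n^{-1/5}$ for all diffuse $b,b'$.
\item[(G3)] Every set of at most $L/3$ vertices has at least $\sqrt n$ common neighbors. No clique has more than $3L$ vertices.
\item[(G4)] There are disjoint cliques $K_1,K_2$ of size $m=\lfloor1.9L\rfloor$ such that any $k_0$ vertices outside $K_1$ have at most $1.1L$ common neighbors in $K_1$.
\end{itemize}

\pf (G1) and (G3) follow from Chernoff and union bounds. For (G2), by convexity it suffices to treat vectors with $k=\lfloor\sqrt n\rfloor$ nonzero entries, each $\pm1/k$. There are at most $(2n)^{2k}$ pairs, and each fails with probability at most $2e^{-cn^{3/5}}$.

For (G4), split the vertices into two halves. The number of $m$-cliques in a half has variance at most $\sum_{j\ge2}(3m^2p^{-m/2}/n)^j=o(1)$ times its squared mean. Given that a set is a clique, it violates the condition on $K_1$ with probability at most $n^{k_0}2^mp^{1.1Lk_0}$, which is $o(1)$ for large $k_0$. The inequalities of Chebyshev and Markov finish the proof. \done

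From now on the graph is any graph with these properties. By (G1), whenever $\|v\|_1\le1$,
\begin{equation}\label{mom}
|\av{Bv}|\le n^{-1/3},\qquad |\av{(Bv)^2}-pq|v|^2|\le n^{-1/3},\qquad\av{(Bv)^4}\le3|v|^4+n^{-1/3}.
\end{equation}
Split an interior point $x$ into a condensate $z=(x-n^{-1/2}\1)_+$ and a diffuse bulk $b=x-z$. Put
$$s=\|z\|_1,\qquad r=|z|^2,\qquad h=Bz,\qquad u=nb .$$
These depend continuously on $x$, and $|h_i|\le s$, $h_i\le qs$, $\av u=1-s$. Since $z$ has at most $\sqrt n$ nonzero entries, (G2) gives
\begin{equation}\label{split}
\Phi(x)=\tfrac12z^TBz+\av{hu+\mu\log u}+O((1+\mu)n^{-1/5}),\qquad z^TBz=qs^2-\tfrac r2-z^T\bar Az .
\end{equation}
We bound the bulk term with the scalar inequality
\begin{equation}\label{dual}
hu+\mu\log u\le\lambda u-\mu+\mu\log\frac{\mu}{\lambda-h}\qquad(\lambda>h),
\end{equation}
which is an equality at $u=\mu/(\lambda-h)$.

Let $\phi(s):=\frac q2s^2+\mu\log(1-s)$. For $\mu\le q/4$ it is unimodal on $[\frac12,1)$. Its maximum $\phi^*$ there is attained at the larger root $s_+$ of $qs(1-s)=\mu$, and $s_+\ge1-2\mu/q$. If $v\ge0$ has mass $t<1$ and is supported on a clique, then
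\begin{equation}\label{clique}
\Phi(v+(1-t)\bar x)\ge\phi(t)-|v|^2/4-O(n^{-1/3}).
\end{equation}
We write $x_K$ for the uniform distribution on a set $K$.

\subsection{Three kinds of metastable states}

The first well surrounds the uniform population, at which $\Phi(\bar x)=O(n^{-1/3})$.

\st{Lemma 4.2} For any $\mu>0$, if $s\le\frac14\min(1,\mu^2)$, then $\Phi(x)\le-\mu s/2+O((1+\mu)n^{-1/5})$.

\pf Use (\ref{dual}) with $\lambda=\mu$, and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. Up to the stated error, $\Phi\le s^2/2-\mu s+s^2/\mu\le-\mu s/2$. \done

The second surrounds the populations concentrated on large cliques.

\st{Lemma 4.3} If $\mu\le q/4$ and $s\ge1/2$, then
$$
\Phi(x)\le\phi^*-\frac q4\Big(1-\frac{2\mu}q-s\Big)_+^2-\Big(\frac14-\frac{2p\mu}q\Big)r-\frac12z^T\bar Az+C(r^{3/2}+n^{-1/5}).
$$

\pf Let $U=\{i:h_i>q/4\}$, $\beta=b(U)$ and $\vartheta=r^2+n^{-1/3}$. By (\ref{mom}), $|U|/n\le C\vartheta$. Let $\sigma$ be the point of $[1-2\mu/q,1-\mu/q]$ nearest to $s+\beta$, and let $\lambda=\mu/(1-\sigma)\in[q/2,q]$.

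On $U$ use $hu+\mu\log u\le qsu+\vartheta u-\mu+\mu\log(\mu/\vartheta)$. Off $U$ use (\ref{dual}), together with $-\log(1-t)\le t+t^2/2+|t|^3$ for $t=h_i/\lambda\le1/2$. Averaging and using (\ref{mom}),
$$
\av{hu+\mu\log u}\le qs\beta+\lambda(1-s-\beta)-\mu+\mu\log(1-\sigma)+\frac{\mu pqr}{2\lambda^2}+C\vartheta^{3/4}.
$$
Now $\frac q2s^2+qs\beta=\frac q2(s+\beta)^2-\frac q2\beta^2$. Also
$$
\tfrac q2(s+\beta)^2+\lambda(1-s-\beta)\le\tfrac q2\sigma^2+\mu-\tfrac q2(\sigma-s-\beta)_+^2 .
$$
To see this, integrate $qt-\lambda$ between $s+\beta\ge\frac12$ and $\sigma$, noting that $\lambda=q/2$ if $s+\beta<\sigma$ and $\lambda=q$ if $s+\beta>\sigma$. Finally $\beta^2+(\sigma-s-\beta)_+^2\ge\frac12(\sigma-s)_+^2$ and $\phi(\sigma)\le\phi^*$. Insert these bounds into (\ref{split}). \done

Suppose that $\mu\le\mu_0$, or that $p\le1/2$ and $\mu\le q/4-\delta_0$. Then $\frac14-2p\mu/q$ and $\frac12-2\mu/q$ are bounded below by positive constants. For a small constant $r_0$, the set $\Omega=\{s>\frac12,\ r<r_0\}$ therefore satisfies
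\begin{equation}\label{omega}
\Phi\le\phi^*-cr+Cn^{-1/5}\ \mbox{ on }\Omega,\qquad\Phi\le\phi^*-c\ \mbox{ on }\partial\Omega .
\end{equation}
It contains the points $x^{(j)}=s_+x_{K_j}+(1-s_+)\bar x$, $j=1,2$. By (\ref{clique}),
\begin{equation}\label{xj}
\Phi(x^{(j)})\ge\phi^*-\frac1{7.5L}.
\end{equation}

The third kind of well surrounds a single dominant species.

\st{Lemma 4.4} Let $p>1/2$ and $\mu_0\le\mu\le\mu_c-\delta_0$. There are an open set $\Omega'\subset\{s>c\}$ and a point $x'\in\Omega'$ with $\Phi\le\Phi(x')-c$ on $\partial\Omega'$.

\pf For $0<t<1$ put
$$
\Psi(t)=\tfrac12(q-\tfrac12)t^2+\min_{d>0}\Big\{(qt+d)(1-t)-\mu+\mu p\log\frac\mu d+\mu q\log\frac\mu{d+t}\Big\}.
$$
The minimizer solves $1-t=\mu(p/d+q/(d+t))$, so it increases strictly with $\mu$. Differentiation gives
$$
\Psi'(t)=\frac{pqt(1-t)}{d+pt}-d-\frac t2 .
$$
Let $\theta$ attain the maximum in (\ref{muc}), and let $t_0=pq/(pq+(\theta+\frac12)(\theta+p))$. At $\mu=\mu_c$ and $t=t_0$ we have $d=\theta t_0$ and $\Psi'=0$. Hence $\Psi'(t_0)>0$ for $\mu<\mu_c$. Also $\Psi\to-\infty$ as $t\to1$. By compactness of the range of $\mu$, there is $t_1<1$ such that the maximum of $\Psi$ on $[t_0,t_1]$ exceeds both endpoint values by a positive constant.

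Write $z=te_1+z'$ with $z'_1=0$, and put $s'=\|z'\|_1$. Suppose $t\in[t_0,t_1]$ and $s'$ is small. Apply (\ref{dual}) with $\lambda=qt+d$ and $h=tB_1+Bz'$, and expand in $Bz'$. Off the first coordinate, $1/(\lambda-tB_1)$ is an affine function of $B_1$. So (G1) makes the linear term $o(1)$. Since $\frac12z^TBz\le\frac12(q-\frac12)t^2+qts'+s'^2$, we obtain
$$\Phi(x)\le\Psi(t)-ds'+Cs'^2+o(1),$$
with $d$ bounded below. The value $\Psi(t)+o(1)$ is attained, with $s'=0$, by normalizing the vector $te_1+\mu/(n(\lambda-tB_1))$, whose mass is $1+o(1)$. Take $\Omega'=\{t_0<z_1<t_1,\ s'<\eta\}$ with a small constant $\eta$. \done

\st{Theorem 4.2} If $\mu\le\mu_c-\delta_0$, then $D\ge c(\mu^3+1/L)$.

\pf When (\ref{omega}) applies, any path from $\bar x$ to $x^{(1)}$ crosses both $\{s=\mu^2/4\}$ and $\partial\Omega$. Lemma 4.2, (\ref{omega}) and (\ref{xj}) give $D\ge c\mu^3-Cn^{-1/5}$. In the remaining case, the same argument with $x'$ and $\Omega'$, and a small constant level of $s$, gives $D\ge c$.

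It remains to prove $D\ge c/L$ for $\mu\le\mu_0$. We adapt the forbidden overlap argument used for cliques and independent sets \cite{CE}. Suppose a path joins $x^{(1)}$ to $x^{(2)}$ with $\Phi\ge\phi^*-1/(7L)$. By (\ref{omega}) it stays in $\Omega$ and has $r=O(1/L)$. Since $\mu_0$ is small, Lemma 4.3 then gives
$$s\ge0.99,\qquad r\le0.6/L,\qquad z^T\bar Az\le1/L$$
along the path. At some point $z(K_1)=0.9$.

Call $j\notin K_1$ good if its non-neighbors in $K_1$ have $z$-mass at most $20/L$. The other vertices outside $K_1$ have mass at most $0.05$. So the good ones have mass at least $0.04$, and there are at least $0.04^2/r\ge k_0$ of them. The common neighbors in $K_1$ of $k_0$ good vertices have mass $0.9-o(1)$. By the Cauchy--Schwarz inequality they number at least $(0.81-o(1))/r>1.1L$. This contradicts (G4). With (\ref{xj}) we get $D\ge(\frac17-\frac1{7.5})/L$. \done

\subsection{There are no deeper wells}

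At a critical point $x$ of $\Phi$ there is a number $\lambda$ with
\begin{equation}\label{crit}
(Bx)_i+\frac\mu{nx_i}=\lambda\quad\mbox{for all }i.
\end{equation}
With $\psi(t)=t-1-\log t$, it follows that for every interior $x'$,
\begin{equation}\label{breg}
\Phi(x')-\Phi(x)=\tfrac12(x'-x)^TB(x'-x)-\mu\av{\psi(x'/x)}.
\end{equation}
The next lemma gives a cheap exit whenever the bulk contains a crowded set. One species in that set grows, while the rest of the set shifts toward its neighbors.

\st{Lemma 4.5} Fix $C_0\ge1$, and let $\mu$ be small enough in terms of $C_0$ and $p$. Let $x$ be a critical point, and let $U$ be a set on which $x_i\le n^{-1/2}$. Suppose that $\beta:=x(U)\ge L^{-2}$ and $|U|/n\le C_0\beta^2$. Then $x$ is joined to a point of larger $\Phi$ by a path on which $\Phi\ge\Phi(x)-C(\mu^3+1/L)$, where $C=C(C_0,p)$.

\pf Let $y=x\1_U/\beta$. By (G2), $\sum_iy_i|(By)_i|\le\beta^{-2}n^{-1/5}$. The vertices with $x_i<\beta/(2|U|)$ have $y$-mass at most $1/2$. So some $v\in U$ has $x_v\ge\beta/(2|U|)$ and $|(By)_v|\le n^{-1/6}$.

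Put $k=y(B_v-(By)_v\1)$, a vector with sum zero. Since $B_{vi}^2=pq+(q-p)B_{vi}$ for $i\ne v$, we have $e_v^TBk=pq+O(n^{-1/6})$. Let $\hat\mu=\max(\mu,L^{-1/3})$, and consider
$$
x(a)=x+\beta\big(ak+a^2(e_v-y)\big),\qquad0\le a\le a_1:=\frac{24C_0\hat\mu}{pq}\le\min(pq,\tfrac16).
$$
By (G2) and $B_{vv}\ge-\frac12$, the quadratic term in (\ref{breg}) is at least $\beta^2(pqa^3-a^4/4)-Cn^{-1/6}$. On $U$, the ratio $x_i(a)/x_i$ is within $3a$ of one, apart from an additional $\beta a^2/x_v\le2|U|a^2$ at $v$. We have $\psi(1+t)\le t^2$ for $|t|\le\frac12$, and $\psi'\le1$. Hence $\av{\psi(x(a)/x)}\le11a^2|U|/n$, and
$$
\Phi(x(a))-\Phi(x)\ge\beta^2a^2\big(pqa-a^2/4-11C_0\hat\mu\big)-Cn^{-1/6}.
$$
This is at least $-C\hat\mu^3$ throughout. At $a_1$ it is at least $cL^{-5}-Cn^{-1/6}>0$. \done

\st{Lemma 4.6} There is $C_0=C_0(p)$ such that, for $\mu\le\mu_0$, every local maximum $x$ either satisfies the hypothesis of Lemma 4.5, or has $z$ supported on a clique and
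\begin{equation}\label{terminal}
s\ge4/5,\qquad r<8/L,\qquad|z^TBb|\le1/L .
\end{equation}

\pf Let $K$ be the support of $z$. If $i,j\in K$ were distinct and not adjacent, the second derivative of $\Phi$ along $e_i-e_j$ would be at least $1-2\mu>0$. So $K$ is a clique and $|K|\le3L$. If $s<1-q/5$, take $U=K^c$. Assume then that $s\ge1-q/5$, so that $r\ge s^2/(3L)$.

Let $w$ be uniform on the common neighbors of $K$ if $|K|\le L/3$, and uniform on $K$ otherwise. In both cases $|w|^2\le3/L$ and $w^TBz\ge qs-2/L$. Put $f=Bx$. By (\ref{crit}),
$$\lambda\ge w^Tf\ge qs-2/L-(1-s)\ge q/2.$$
Let $U=\{i\notin K:f_i>q/4\}$ and $\beta=x(U)$. Since $|x|^2=r+O(n^{-1/2})$, (\ref{mom}) gives $|U|/n\le Cr^2$. If $\beta\ge r/10$, the hypothesis of Lemma 4.5 holds, with $C_0$ depending only on $p$.

Suppose $\beta<r/10$. Off $U\cup K$, (\ref{crit}) gives $|nx_i-\mu/\lambda|\le C\mu|f_i|$. By (\ref{mom}) and the Cauchy--Schwarz inequality, every $v$ with $\|v\|_1\le1$ and $|v|^2\le r$ satisfies
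\begin{equation}\label{small}
|v^TBb|\le\beta+C\mu r+o(r)\le r/9 .
\end{equation}
On $K$ we have $f_i\ge\lambda-n^{-1/2}$, so $z^Tf\ge s\,w^Tf-n^{-1/2}$. Expanding both sides gives
$$r/2\le2/L+z^TBb-s\,w^TBb+n^{-1/2}.$$
If $r\ge8/L$, then (\ref{small}) applies to both $z$ and $w$, and gives $r/4\le2r/9+n^{-1/2}$. This is impossible. So $r<8/L$, and (\ref{small}) with $v=z$ completes the proof. \done

\st{Theorem 4.3} If $\mu\le1$, then $D\le C(\mu^3+1/L)$.

\pf Since $D\le1/2$, we may assume $\mu\le\mu_0$. Fix a clique $K_0$ of size $\ell=\lfloor L/20\rfloor$, and put $x^\circ=s_+x_{K_0}+(1-s_+)\bar x$. We first join any $x$ of the second kind in Lemma 4.6 to $x^\circ$, losing only $O(1/L)$.

Move $b$ linearly to $(1-s)\bar x$, keeping $z$ fixed. By Jensen's inequality and concavity, the average logarithm of the bulk never falls below its initial value. By (G2) and (\ref{terminal}), $F=qs^2/2+O(1/L)$ throughout. So the loss is $O(1/L)$, and $\Phi(x)\le\phi(s)+O(1/L)$.

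The support of $z$ has at least $s^2/r\ge\ell$ vertices. Choose a subset $K'$ of size $\ell$. Using (G3), build greedily a clique $K''$ of size $\ell$ among the common neighbors of $K'\cup K_0$. Move $z$ linearly to $sx_{K'}$, then to $sx_{K''}$, then to $sx_{K_0}$. Finally move $s$ to $s_+$, which increases $\phi$. By (\ref{clique}), $\Phi\ge\Phi(x)-O(1/L)$ all along.

Now take any interior point $x$, and let $\Delta=C(\mu^3+1/L)$ with $C$ large. On the component of $x$ in $\{\Phi>\Phi(x)-\Delta\}$, the function $\Phi$ attains its maximum at a local maximum. Lemma 4.5 cannot apply there, since it would give a higher point of the same component. So the component contains $x^\circ$. Any two points can thus be joined through $x^\circ$, and $D\le\Delta$. \done

Theorems 3.1, 4.2 and 4.3 prove Theorem 4.1(b). They also give the order of the deepest well of $F$ itself, for which Theorem 4.2 of \cite{AB} provides a bound of constant order.

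\st{Corollary 4.1} For fixed $p$, with probability tending to one, the depth of $F$ on $P^n$, defined as for $\Phi$, is of order $1/\log n$.

\pf We have $\Phi\le F$ and $\Phi((1-\mu)x+\mu\bar x)\ge F(x)-2\mu+\mu\log\mu$. On the segment from $x$ to $(1-\mu)x+\mu\bar x$, neither function drops by more than $2\mu$. Hence $D$ tends to the depth of $F$ as $\mu\to0$ with the graph fixed. The bounds above are uniform in $\mu$. \done

\subsection{Cutoff above the threshold}

We begin with the inequality that identifies $\mu_c$. Its hypotheses are the limiting equilibrium conditions for a population with a condensate of mass $s$.

\st{Lemma 4.7} Let $\mu>0$, $0<s<1$ and $0\le r\le s^2$. Let $h$ be a bounded random variable with $h\le qs$, $h<\lambda$, $Eh=0$ and $Eh^2=pqr$. If $u=\mu/(\lambda-h)$ satisfies
$$Eu=1-s,\qquad\lambda s\le qs^2-r/2+E[hu],$$
then $\mu\le\mu_c(p)$.

\pf We have $E[hu]=\lambda(1-s)-\mu$, which is nonnegative by Jensen's inequality. Put $d=\lambda-qs$ and $w=r/s\le s$. The last hypothesis reads
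\begin{equation}\label{A}
\mu\le(qs+d)(1-s)-s(d+w/2).
\end{equation}
If $d\le0$, then $\mu\le\lambda(1-s)\le q/4$. We check below that $q/4\le\mu_c$ for all $p$.

Let $d>0$, and put $e=d+pw$. We use a two-point comparison in the manner of Bennett \cite{Bennett}. The function
$$\frac1{\lambda-h}\Big(1+\frac{(qs-h)(h+pw)^2}{d(\lambda+pw)^2}\Big)$$
is a quadratic polynomial in $h$. It dominates $1/(\lambda-h)$ on $h\le qs$, with equality at $qs$ and $-pw$. The centered law on these two points has variance $pqr$. Hence
$$\frac{1-s}\mu=E\frac1{\lambda-h}\le\frac e{d(e+qs)} .$$
Combining this with (\ref{A}) gives
\begin{equation}\label{B}
(d+w/2)(d+pw)\le pqw(1-s).
\end{equation}
This fails at $w=0$. Decrease $w$, and with it $e$, until (\ref{B}) is an equality. Then (\ref{A}) still holds. Put
$$t=pw/e\in(0,1),\qquad\alpha=(1-s)(1-t),\qquad\chi=1-\frac1{2p}.$$
Equality in (\ref{B}) means $e=qt(1-s)/(1-\chi t)$, and (\ref{A}) becomes
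\begin{equation}\label{key}
\mu\le\frac{(1-s)d(e+qs)}e=q\alpha(1-\alpha)+\frac{q\alpha^2\chi t^2}{(1-t)(1-\chi t)} .
\end{equation}
If $p\le1/2$, then $\chi\le0$ and $\mu\le q/4$.

If $p>1/2$, the right side increases with $t$ at fixed $\alpha$. As $t$ increases, $s=1-\alpha/(1-t)$ decreases to zero, while $w=q\alpha t^2/(p(1-t)(1-\chi t))$ increases. So we may increase $t$ until $w=s$. Writing $d=\theta s$ there, equality in (\ref{B}) gives $s=pq/(pq+(\theta+\frac12)(\theta+p))$. The bound in (\ref{key}) is then $s(1-s)\theta(\theta+1)/(\theta+p)$, which is the expression in (\ref{muc}). Running the same deformation from $\alpha=1/2$ and small $t$ shows that $\mu_c>q/4$. \done

For the rest of this section $\mu\ge\mu_c+\delta_0$, and \emph{time is measured in units of $1/\mu$}. Put $\gamma=1/\mu$, which is bounded. This amounts to replacing $B$, $\mu$, $\epsilon^2$ and $\Phi$ in (\ref{ode}), (\ref{Phi}) and (\ref{sde}) by $\gamma B$, $1$, $1/n$ and $\gamma\Phi$.

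\st{Lemma 4.8} For every $\eta>0$ there is $T$ such that, for all large $n$, every solution of (\ref{ode}) in $P^n$ satisfies $\|x(t)-\bar x\|_1\le\eta$ for $t\ge T$.

\pf Otherwise there is a sequence of counterexamples with $n\to\infty$, violating the bound at times $T_n\to\infty$. Since $\dot x_i\ge1/n-(1+2\gamma)x_i$, we have $nx_i(t)\ge c$ for $t\ge1$. So $\gamma\Phi$ is bounded for $t\ge1$. By (\ref{Phi}) there are $t_n\in[1,T_n]$ at which
\begin{equation}\label{near}
\|\dot x\|_1=\av{|1-nx(\Lambda-\gamma Bx)|}\to0,\qquad\Lambda:=1+\gamma x^TBx .
\end{equation}

Pass to a subsequence along which the empirical law of the numbers $nx_i(t_n)$ converges to the law of a variable $u$. Choose $M_n\to\infty$, with $M_n\le\sqrt n$, so slowly that $b^*=x\1_{\{nx\le M_n\}}$ has mass tending to $Eu$. The empirical laws of $nb^*$ are then uniformly integrable. The remainder $z^*=x-b^*$ is supported on at most $n/M_n$ vertices.

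Along a further subsequence, $\gamma$ and $\Lambda$ converge, $\|z^*\|_1\to s^*$, $|z^*|^2\to r^*$, and the empirical law of $(nb^*,Bz^*)$ converges to that of a pair $(u,h)$. By (\ref{mom}), $Eh=0$, $Eh^2=pqr^*$ and $\av{(Bb^*)^2}\to0$. Also $h\le qs^*$ and $Eu=1-s^*$. From (\ref{near}) we get $u(\Lambda-\gamma h)=1$ almost surely, and $\sum_iz_i^*|\Lambda-\gamma(Bx)_i|\to0$. The latter implies
$$\Lambda s^*\le\gamma\big(q(s^*)^2-r^*/2+E[hu]\big).$$
If the limit of $\gamma$ is zero, then $\Lambda=1$ and $s^*=0$. Otherwise Lemma 4.7, with $\lambda=\Lambda/\gamma$, gives $s^*=0$. So $h=0$, $u=1$, and $\|x(t_n)-\bar x\|_1\to0$.

Since $nx_i\ge c$, it follows that $\gamma\Phi(x(t_n))\to0$. Also $s(x(t_n))\to0$. As $\Phi$ is nondecreasing, Lemma 4.2 prevents $s$ from later reaching any fixed small positive level. So $s(x(T_n))\to0$, and $F(x(T_n))\to0$ by (G2). Hence $\av{\log nx(T_n)}\ge-o(1)$. Pinsker's inequality gives $\|x(T_n)-\bar x\|_1\to0$, a contradiction. \done

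The diffusion does not follow (\ref{ode}) in $\ell^1$, but it does in a weaker norm that suffices. Let $\mathcal C$ consist of the vectors $e_i$, $B_i$ and $B_iB_j$ for $i\ne j$, and put $\omega(v)=\max_{c\in\mathcal C}|c^Tv|$.

\st{Lemma 4.9} For every $\eta>0$ there is $T$ such that $\sup_x\sup_{t\ge T}E_x(\omega(X_t)-\eta)_+\to0$ as $n\to\infty$.

\pf Take $T$ from Lemma 4.8. By the Markov property it suffices to treat $t=T$. Let $x(t)$ solve (\ref{ode}) with $x(0)=X_0$, and let $V=X-x$. By (\ref{sde}),
$$dV=(gV+R)\,dt+dN,\qquad g=\gamma(Bx-x^TBx\,\1)-\1,\qquad\|R\|_1\le3\gamma\,\omega(V).$$
Thus $V_t=\int_0^t\exp(\int_s^tg)\,(R_s\,ds+dN_s)$. The vector $g$ is bounded and deterministic. For fixed $t\le T$ and $c\in\mathcal C$, the stochastic integral in $c^TV_t$ is therefore sub-Gaussian with variance parameter $C_T/n$. Since $|\mathcal C|\le2n^2$,
$$E\omega(V_t)\le C_T\sqrt{\frac{\log n}n}+C_T\int_0^tE\omega(V_s)\,ds .$$
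By Gronwall's inequality $E\omega(V_T)\to0$. Finally $\omega(x(T))\le\eta+\omega(\bar x)\le\eta+n^{-1/3}$ by (G1). \done

\noindent\textbf{Proof of Theorem 4.1(a):} \emph{Upper bound.} For $x=y^2$, the trace of the fourth power gives
$$
\|{\rm diag}(y)B\,{\rm diag}(y)\|^4\le\sum_{i,j}x_ix_j\Big(\sum_kx_kB_{ik}B_{jk}\Big)^2\le\omega(x)^2+\omega(x).
$$
By (\ref{hess}), $\frac\gamma4\|{\rm Hess}\,\tilde F\|\le C_1\omega^{1/4}$, with $\omega\le1$. Fix a small $\eta$, take $T$ from Lemma 4.9, and put $T'=T\eta^{-1/4}$. For large $n$,
$$
\sup_xE_x\exp\Big(C_1\int_0^{T'}\omega(X_t)^{1/4}dt\Big)\le e^{C_1T+C_1\eta^{1/4}T'}+o(1)\le e^{3C_1\eta^{1/4}T'} .
$$
Iterate this bound by the Markov property. Apply (\ref{smooth}) for one unit of time and (\ref{grad}) for $t$ units. Since the sphere has bounded diameter,
$$
{\rm TV}(t+1)\le C_\eta\sqrt n\,\exp\Big(-\Big(\frac12-\frac1n-3C_1\eta^{1/4}\Big)t\Big).
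$$
As $\eta$ is arbitrary, ${\rm TV}((1+\zeta)\log n)\to0$ for every $\zeta>0$.

\emph{Lower bound.} Fix $\zeta\in(0,\frac12)$. Choose $i$ with $\int x_i\,d\pi\le1/n$, so that $\pi(x_i\ge n^{\zeta-1})\le n^{-\zeta}$. Start at $e_i$, and let $\tau$ be the first time that $X_i=n^{\zeta-1}$. Before $\tau$, Ito's formula shows that $\log X_i$ has drift at least $-1-2\gamma\omega(X)-n^{-\zeta}$, and quadratic variation rate at most $4n^{-\zeta}$. By Lemma 4.9, $E\int_0^{\log n}\omega(X_t)dt=o(\log n)$. Hence, with probability tending to one,
$$\log X_i(t\wedge\tau)\ge-t-o(\log n)\quad\mbox{for all }t\le\log n .$$
On this event $\tau>(1-2\zeta)\log n$. So ${\rm TV}((1-2\zeta)\log n)\to1$. Dividing times by $\mu$ returns us to the original scale. \done

\section{Numerical examples}

The table evaluates (\ref{muc}) and the corresponding noise level for $n=100$.
\begin{center}
\begin{tabular}{c|ccc}
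$p$ & $1/4$ & $1/2$ & $3/4$\\\hline
$\mu_c(p)$ & $3/16$ & $1/8$ & $\approx0.072$\\
$\sqrt{\mu_c/100}$ & $0.043$ & $0.035$ & $0.027$
\end{tabular}
\end{center}
For $p=3/4$, large cliques alone would give $q/4=0.0625$, so the single-species states raise the threshold noticeably.

The intermittent trajectories in \cite{AB} were obtained with $n=100$, $p=1/4$ and $\epsilon=0.02$. This gives $\mu=0.04$, well inside the slow phase. At the same noise level, $\mu$ reaches $\mu_c$ at $n\approx470$. This suggests that the intermittency would disappear on graphs only a few times larger. These figures evaluate an asymptotic formula; they are neither simulations nor finite-size bounds.

\section{Conclusions and future research}

On $G(n,p)$ with fixed $p$, the stochastic replicator dynamics passes from logarithmic to exponential mixing at $n\epsilon^2=\mu_c(p)$. Below this point its mixing time is not monotone in the noise. Both effects come from the entropy term in $\Phi$, which is invisible in the small noise limit on a fixed graph. Several questions remain.
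\begin{enumerate}
\item What is the width of the critical window, and what is the mixing time inside it?
\item For fixed $\mu<\mu_c$, Theorem 3.1 gives $n^{-1}\log\tm=D/(2\mu)+o(1)$. Does $D$ converge, and can its limit be computed?
\item What is the threshold for non-symmetric random payoffs? The Liapunov function used in Lemma 4.8 is then unavailable.
\end{enumerate}

\end{document}
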